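# Neural Approximation by Vector Generators: Quadratic-over-Linear Rigidity and Algebraic Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard ReLU approximation of the square function sums the iterates of the tent map with geometric weights. Huang and Zhang proved that, for any continuous piecewise linear map of an interval, a $C^3$ sum of this kind is at most quadratic. We ask what changes when the iterated map acts on a vector, as a hidden layer does.

First, we classify the sufficiently smooth outputs of continuous piecewise affine generators on convex polytopes of every dimension. In suitable coordinates, they are exactly the functions $a+\sum_j \xi_j^2/\ell_j(y)$ with $a$ and $\ell_j$ affine. A larger state therefore provides division, but never a cubic or a square root. Second, we allow discontinuous generators. Every analytic output is then algebraic, and every analytic algebraic germ occurs after an affine encoding of the input.

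## 1. Introduction

Repeating one block is the simplest way to make a network deep, and it is how ReLU networks are usually made to multiply. With the tent map $\varphi_0(x)=\min\{2x,2-2x\}$, Yarotsky [16] uses the expansion
$$
x-x^2=\sum_{n\ge1}4^{-n}\varphi_0^{\circ n}(x),\qquad 0\le x\le1. \tag{1.1}
$$
Huang and Zhang [13] replace $\varphi_0$ by any continuous piecewise linear self-map $\varphi$ of an interval. They prove that $\alpha\sum_{n\ge1}\beta^{n-1}\varphi^{\circ n}$ can be $C^3$ only if it is a polynomial of degree at most two. Their generator passes one number from each block to the next, whereas a hidden layer passes many. Which smooth functions become available when the state is a vector?

Two coordinates already give something more. Apply the perspective construction of convex analysis [4, §3.2.6] to (1.1). The map $\Phi(x,y)=(\min\{2x,2y-2x\},y)$ preserves $\{0\le x\le y,\ 1\le y\le2\}$, and
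$$
\sum_{n\ge1}4^{-n}\Phi^{\circ n}(x,y)=\Bigl(x-\frac{x^2}{y},\ \frac y3\Bigr). \tag{1.2}
$$

Our main result, Theorem 2.2, says that sums of such terms exhaust the possibilities. It allows any state dimension, any finite number of pieces, and any continuous piecewise affine readout. No expansion, invertibility, or recurrence is assumed. In particular, $1/(1+x)$ is the restriction of a smooth output to a segment, while $x^3$, $1/(1+x)^2$ and $\sqrt{1+x}$ are not.

Continuity of the generator is responsible for this short list. Theorem 5.1 shows that discontinuous generators give, locally, exactly the algebraic functions among the analytic ones.

The closest earlier rigidity results are one-dimensional. Besides [13], He, Li, and Xu [12] treat the fixed tent map with arbitrary coefficients. Bandt and Kravchenko [2] and Feng and Käenmäki [9] show that sufficiently regular self-affine curves are parabolas or moment curves. Droste, Kari, and Steinby [7] show that smooth functions computed by weighted finite automata are polynomials. The curve results use contractions, whereas (1.2) depends on a direction that neither expands nor contracts.

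Other recursive models are less restrictive. Després and Ancellin [5] represent all univariate polynomials using several composition maps. Abadie, Hutter, and Bölcskei [1] approximate every continuous function on an interval by a fixed recurrent ReLU network, with no regularity required away from the input states.

Our proof shows that the kinks of suitably corrected partial sums are mirrors for the output. Infinite groups of oblique reflections have been studied in invariant theory; see Ignatenko [14]. The passage from symmetries of jets to vector fields adapts an idea from Gromov's theory of rigid structures [11]. In the discontinuous case, our use of an unbounded definable curve of symmetries is inspired by Peterzil and Steinhorn [15], and the construction is a form of digit recurrence [8].

Section 2 states the classification and derives its consequences. Sections 3 and 4 prove it, and Section 5 treats discontinuous generators.

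## 2. Vector generators and smooth rigidity

### 2.1 The outputs and their classification

A *polytope* is always compact and convex, with nonempty interior. The space $C^k(K)$ consists of restrictions to $K$ of $C^k$ functions.

**Definition 2.1 (Vector generator).** Let a polytope $K\subset\mathbb R^m$ be a finite union of polytopes $K_i$ with disjoint interiors, each carrying an affine map $(\Phi_i,g_i):K_i\to K\times\mathbb R$. A *generator* is a map $(\Phi,g):K\to K\times\mathbb R$ whose value at each $x$ is $(\Phi_i,g_i)(x)$ for some $i$ with $x\in K_i$. For $|\beta|<1$, its *output* is
$$
f=\sum_{n\ge0}\beta^n g\circ\Phi^{\circ n}.
$$

The output is the unique bounded solution of
$$
f=g+\beta f\circ\Phi. \tag{2.1}
$$
Every ReLU network mapping $K$ into $K\times\mathbb R$ is a continuous generator. The rigidity theorem of [13] concerns $m=1$ and $g=\alpha\Phi$.

**Theorem 2.2 (Smooth rigidity in every dimension).** *For every $m$ there is an integer $k(m)$ with the following property. Let $f\in C^{k(m)}(K)$ be an output of a continuous generator on $K\subset\mathbb R^m$. Then there are $0\le r\le m$ and affine coordinates $(\xi,y)\in\mathbb R^r\times\mathbb R^{m-r}$ in which*
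$$
f(\xi,y)=a(\xi,y)+\sum_{j=1}^r\frac{\xi_j^2}{\ell_j(y)}. \tag{2.2}
$$
*Here $a$ and the $\ell_j$ are affine, and no $\ell_j$ has a zero on $K$.*

The denominators may be constant and need not be distinct. The converse is elementary.

**Proposition 2.3 (Realization).** *Let $f$ have the form (2.2), with no $\ell_j$ having a zero on a compact convex set $K_0$. Then $f$ is an output of a continuous generator on some polytope containing $K_0$, with $\beta=1/4$.*

*Proof.* Choose a polytope $K'$ containing the $y$-projection of $K_0$ on which each $\ell_j$ has constant sign $\varepsilon_j=\pm1$. For large $M$, the polytope
$$
K=\{y\in K',\ |\xi_j|\le M|\ell_j(y)|\text{ for all }j\}
$$
contains $K_0$. Let $\Phi$ fix $y$ and replace $\xi_j$ by $\xi_j'=2|\xi_j|-M|\ell_j|$. It preserves $K$, and
$$
\frac{\xi_j^2}{\ell_j}-\frac14\frac{(\xi_j')^2}{\ell_j}=\varepsilon_jM|\xi_j|-\frac{M^2}{4}\ell_j .
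$$
Thus $g=f-\frac14f\circ\Phi$ is continuous and piecewise affine. ∎

A *smooth realization of dimension $m$* of a function $\phi$ is a representation $\phi=f\circ\iota$, where $f\in C^\infty(K)$ is an output of a continuous generator on $K\subset\mathbb R^m$ and $\iota$ is an affine map into $K$.

**Corollary 2.4 (Functions of one variable).** *A function on $[0,1]$ has a smooth realization if and only if it has the form*
$$
\phi(x)=c_0+c_1x+c_2x^2+\sum_{j=1}^n\frac{d_j}{x-p_j},
$$
*with $d_j\ne0$ and distinct real $p_j\notin[0,1]$. For $n\ge1$, the least dimension is $n+1$ if $c_2=0$, and $n+2$ otherwise.*

*Proof.* Up to an affine function, each fraction in (2.2) restricts on a segment to either a multiple of $x^2$ or one simple real pole. This gives the stated form, with $r\ge n$, and $r\ge n+1$ if $c_2\ne0$. A pole requires a nonconstant denominator, so $m\ge r+1$.

Conversely, apply Proposition 2.3 with $\ell_j=(y-p_j)/d_j$ and the encoding $y=x$, $\xi_j=1$. If $c_2\ne0$, add a coordinate $\xi_0=x$ with denominator $1/c_2$. ∎

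Restriction to segments also shows that a polynomial on a cube of any dimension has a smooth realization only if its degree is at most two.

**Remark 2.5 (Scope of the rigidity result).** Smoothness is required on the whole state space, as in [13]. The theorem does not cover outputs that are smooth only on the encoded inputs. The integer $k(m)$ is not optimized, and for $m=1$ the $C^3$ hypothesis of [13] is weaker than ours.

### 2.2 Homogeneous coordinates and three lemmas

If $\beta=0$, a $C^1$ output is affine, so assume $\beta\ne0$. Write points of $W=\mathbb R^{m+2}$ as $p=(x_0,x,t)$, and put $e=(0,0,1)$. On the convex cone $C=\{x_0>0,\ x/x_0\in K\}$, define
$$
h(p)=t+x_0f(x/x_0),\qquad
\Psi(p)=\Bigl(x_0,\ x_0\Phi(x/x_0),\ \frac{t+x_0g(x/x_0)}{\beta}\Bigr).
$$
Then $h$ is homogeneous of degree one, $\partial_eh=1$, and (2.1) becomes
$$
h=\beta\,h\circ\Psi. \tag{2.3}
$$
We call the linear pieces of $\Psi$ and of its iterates *branches*.

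We write $\phi\equiv_j0$ at $p$ if all derivatives of $\phi$ of order at most $j$ vanish there. A linear map $X$ acts on functions by $X\phi(p)=d\phi(p)(Xp)$. The map $p\mapsto\nu(p)w$ is denoted by $w\otimes\nu$. For a polynomial $P(p,s)$, put $P[h](p)=P(p,h(p))$. Standard facts about semialgebraic sets can be found in [3].

**Lemma 2.6 (Stabilization of jets).** *Let $\Omega$ be relatively open in a convex set with nonempty interior. Let $v\mapsto\phi_v$ be a linear map from a finite-dimensional space $V$ to $C^J(\Omega)$, and put $Z_j(p)=\{v:\phi_v\equiv_j0\text{ at }p\}$.*

*(a) If $j<J$ and $Z_j=Z_{j+1}$ has constant dimension on a connected relatively open set, then it is a constant subspace there, and $\phi_v=0$ there for each of its elements.*

*(b) If $j_0+\dim V<J$, there is $j\in[j_0,j_0+\dim V]$ such that $Z_j=Z_{j+1}$ on the relatively open set where $\dim Z_j$ is minimal.*

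*Proof.* In (a), take a local $C^1$ section $v(p)$ of $Z_j$. Differentiate $(\partial^\alpha\phi_{v(p)})(p)=0$ for $|\alpha|\le j$. Since $v(p)\in Z_{j+1}(p)$, the derivatives of $v$ lie in $Z_j$. Hence $Z_j$ is constant.

For (b), each $\dim Z_j$ is upper semicontinuous. The minima are nonincreasing in $j$ and lie between $0$ and $\dim V$, so two consecutive ones agree. ∎

**Lemma 2.7 (Divisibility).** *Let $P,Q\in\mathbb R[p,s]$, with $P$ irreducible. Suppose that $P[h]$ and $Q[h]$ vanish on a common nonempty open set, or that both degrees are at most $D$ and $P[h],Q[h]\equiv_{D^2}0$ at a common point. Then $P$ depends on $s$ and divides $Q$.*

*Proof.* Otherwise the ideal $(P,Q)$ contains a nonzero polynomial in $p$ alone: either $P$, $Q$, or their resultant in $s$. In the second case its degree is at most $D^2$. It inherits the assumed vanishing, which is impossible. ∎

**Lemma 2.8 (Critical values).** *There is $D=D(m)$ with the following property. Let $\dim E\le m+2$, $r\le m+2$, $\theta\in E^*$, and $Y_1,\dots,Y_r\in\operatorname{End}E$. Where all $I\pm\sigma_iY_i$ are invertible, put*
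$$
\gamma(\sigma)=\prod_{i=1}^r(I+\sigma_iY_i)(I-\sigma_iY_i)^{-1}.
$$
*Some nonzero polynomial of degree at most $D$ vanishes at all $(p,s)$ for which $s$ is a critical value of $\sigma\mapsto\theta(\gamma(\sigma)^{-1}p)$.*

*Proof.* A rational function has finitely many critical values, so these pairs form a set with empty interior. Apply quantifier elimination with $\theta$ and the $Y_i$ as parameters. It describes the set by sign conditions on polynomials whose number and degrees are bounded in terms of $m$. For given parameters, the product of those that are not identically zero vanishes on the set. ∎

## 3. Folds and algebraicity

In Sections 3 and 4, the generator is continuous and $f\in C^k(K)$, where
$$
k=k(m)=D^2+(m+3)^2.
$$
For each $n$, subdivide $C$ into finitely many full-dimensional polyhedral cells, invariant along $e$, on which $\Psi^{\circ n}$ is linear.

Apply Lemma 2.6 to $v\mapsto\partial_vh$ with $j_0=D^2$, and write $N(p)=Z_j(p)$. On the relatively open set $U\subset C$ where its dimension is minimal, $N$ is locally constant and $h$ is locally invariant along $N$.

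Let $A$ be the branch of $\Psi^{\circ n}$ on a cell containing $p\in U$. The identity $h=\beta^nh\circ A$ on that cell gives $A^{-1}N(Ap)\subset N(p)$. The preimage of a subspace under an endomorphism has at least the dimension of that subspace. Therefore
$$
Ap\in U,\quad\text{and $A$ induces an isomorphism } W/N(p)\to W/N(Ap). \tag{3.1}
$$

### 3.1 Reflection symmetries

Fix an open ball of $W$ contained in $U$. Let $N$ be the subspace attached to it, let $E=W/N$, and let $O$ be the image of the ball in $E$. We regard $h$ as a function on $O$. If $v\in E$ and $\partial_vh$ vanishes on a nonempty open set, then $v=0$.

A *reflection* will mean a map $R=I-w\otimes\nu$ of $E$ with $\nu(w)=2$ and $\nu(e)=0$.

**Lemma 3.1 (Folds).** *There is a family of pairs $(R,\Gamma)$, called folds, where $R=I-w\otimes\nu$ is a reflection and $\Gamma$ is relatively open in $O\cap\ker\nu$, such that:*

*(a) $h\circ R-h\equiv_k0$ at every point of $\Gamma$.*

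*(b) If a $C^2$ vector field $v$ on an open subset of $O$ is tangent to every $\Gamma$, then $D^2h(v,\cdot)=0$ on that subset.*

*(c) If $x_0$ vanishes on $N(q)$ for every $q\in U$, then $x_0(w)=0$.*

*Proof.* Work first on the ball in $W$. Its image under $\Psi^{\circ n}$ is a connected subset of $U$, on which $N(q)$ has a constant value $N_n$. Choose $q_n$ in this image, and put
$$
\theta_n=dh(q_n),\qquad h_n=\beta^n\theta_n\circ\Psi^{\circ n}.
$$
The forms $\theta_n$ are uniformly bounded, vanish on $N_n$, and satisfy $\theta_n(e)=1$. Thus $|h-\theta_n|\le Mx_0$ on $C$, with $M$ independent of $n$. Since $\Psi$ preserves $x_0$, equation (2.3) shows that $h_n\to h$ uniformly on the ball.

Consider a facet in a hyperplane $\ker\nu$ across which $dh_n$ jumps. The adjacent branches are $A$ and $A'=A+a\otimes\nu$. The jump is $\beta^n\theta_n(a)\nu$, so $a\notin N_n$. Both branches map $N$ into $N_n$, and hence $\nu|_N=0$.

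By (3.1), there is $w\notin N$ with $Aw+a\in N_n$. Put $R=I-w\otimes\nu$. Then $A'-AR$ has range in $N_n$, and $R$ is invertible on $E$. Let $T_p$ be the Taylor polynomial of $h$ of order $k$ at a point $p$ of the facet. Since $T_{Ap}$ is invariant along $N_n$,
$$
T_p=\beta^nT_{Ap}\circ A'=\beta^nT_{Ap}\circ A\circ R=T_p\circ R.
$$

We have $R^i=I-(1+\rho+\dots+\rho^{i-1})\,w\otimes\nu$, where $\rho=1-\nu(w)\ne0$. If $\rho\ne-1$, these coefficients take infinitely many values. The polynomial $T_p$ is then constant along $w$, contrary to $w\notin N$. Hence $\nu(w)=2$. Take for $\Gamma$ the image in $E$ of the part of the open facet inside the ball. This proves (a). Part (c) follows from $x_0\circ A=x_0\circ A'=x_0$.

The distributional Hessian of $h_n$ is a sum of multiples of $\nu\otimes\nu$ times surface measure on these facets. It annihilates a lift to $W$ of any field $v$ as in (b). Letting $n\to\infty$ proves (b). ∎

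We will repeatedly shrink $O$, discarding the folds that no longer meet it. Put
$$
\mathfrak g=\{X\in\operatorname{End}E: Xe=0,\ Xh=0\text{ on }O\}.
$$
By Lemma 2.6, we may assume that there is $i\le(m+2)^2$ such that $X\in\mathfrak g$ whenever $Xe=0$ and $Xh\equiv_i0$ at one point of $O$. Differentiating $Xh=0$ gives
$$
X(\partial_vh)=-\partial_{Xv}h,\qquad X\in\mathfrak g. \tag{3.2}
$$

**Lemma 3.2 (Infinitesimal symmetries).** *After shrinking $O$, the reflection of every fold anticommutes with a nonzero element of $\mathfrak g$.*

*Proof.* Call a reflection *exceptional* if it anticommutes with no nonzero element of $\mathfrak g$. Consider the pairs $(p,T)$, with $T$ a polynomial of degree at most $i+1$, for which some exceptional $R$ satisfies $Rp=p$ and $T\circ R=T$. They form a semialgebraic set. By semialgebraic choice and cell decomposition, it is a finite union of locally closed $C^1$ submanifolds, on each of which $R$ can be chosen in a $C^1$ manner.

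Pull these submanifolds back by the $C^1$ map that pairs $p$ with the Taylor polynomial of $h$ of order $i+1$ at $p$. If no preimage has interior, all are nowhere dense, and we shrink $O$ to avoid them.

Otherwise, on an open set there is a $C^1$ family of exceptional reflections with $R(p)p=p$ and $h\circ R(p)-h\equiv_{i+1}0$ at $p$. Differentiate these identities in a direction $v$ outside the mirror of $R(p)$, and put $Y=\dot RR$. We obtain
$$
Yp=v-Rv\ne0,\qquad (Yh)\circ R\equiv_i0\text{ at }p.
$$
Since $Ye=0$, it follows that $Y\in\mathfrak g$. Differentiating $R^2=I$ gives $RYR=-Y$, a contradiction. ∎

A nonzero $Y\in\mathfrak g$ that anticommutes with $R=I-w\otimes\nu$ has the form
$$
Y=u\otimes\nu-w\otimes\mu,\qquad \nu(u)=\mu(w)=\mu(e)=0.
$$
The equation $Yh=0$ reads $\nu\,\partial_uh=\mu\,\partial_wh$, so both $u$ and $\mu$ are nonzero. Where $\mu\ne0$, put $\lambda=\partial_uh/\mu$. Then
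$$
\partial_wh=\lambda\nu,\qquad Y^3=-2\mu(u)Y,\qquad Y\lambda=0. \tag{3.3}
$$
For the last identity, (3.2) gives $Y(\lambda\mu)=\mu(u)\lambda\nu$, while $\mu\circ Y=\mu(u)\nu$.

### 3.2 A global polynomial equation

**Proposition 3.3 (Algebraicity).** *We have $U=C$. There is an irreducible polynomial $P$ of degree at most $D$, invariant along $N$, such that $P[h]=0$ on $C$.*

*Proof.* *1. A local equation.* For $p\in O$, let $\Lambda_p$ be the span of the covectors
$$
D^2h(p)(Yp,\cdot)=-dh(p)\circ Y,\qquad Y\in\mathfrak g,\quad Y^3\in\mathbb RY.
$$
Shrink $O$ so that $\dim\Lambda_p$ and the rank of $D^2h(p)$ are constant.

On a fold, the element $Y$ in (3.3) contributes the covector $-\lambda(p)\mu(p)\nu$. Where $\mu\ne0$, the field $Y$ is transverse to $\Gamma$. If $\lambda$ vanished on an open piece of $\Gamma$, then $Y\lambda=0$ would make $\partial_wh$ vanish on an open set. Hence $\nu\in\Lambda_p$ on a dense subset of $\Gamma$.

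Every vector annihilated by $\Lambda_p$ extends to a local $C^2$ field annihilated by $\Lambda$, and this field is tangent to all folds. Lemma 3.1(b) therefore gives $\Lambda_p=\operatorname{im}D^2h(p)$.

Choose $Y_1,\dots,Y_r$ that yield a basis of $\Lambda_{p_0}$, and form $\gamma$ as in Lemma 2.8. For small $\sigma$, the $i$-th factor is $\exp(2\operatorname{artanh}(\sigma_iY_i))$. Its exponent is a multiple of $Y_i$, so it preserves $h$ locally. Thus
$$
\eta(\sigma):=dh(p_0)\circ\gamma(\sigma)^{-1}=dh(\gamma(\sigma)p_0).
$$
The derivative of $\eta$ at zero has rank $r=\operatorname{rank}D^2h$. By the constant rank theorem, $\eta$ parametrizes the image under $dh$ of a neighborhood of $p_0$.

For $p$ near $p_0$, choose $\sigma$ with $dh(p)=\eta(\sigma)$. Euler's identities $dh(p)p=h(p)$ and $D^2h(p)(p,\cdot)=0$ give
$$
\eta(\sigma)p=h(p),\qquad \partial_{\sigma_i}\eta(\sigma)p=0.
$$
So $h(p)$ is one of the critical values in Lemma 2.8. Consequently, every ball in $U$ contains a ball on which $h$ satisfies a nonzero polynomial equation of degree at most $D$.

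*2. One equation on a component.* Return to $W$, and let $U_0$ be a component of $U$. Let $d\le D$ be the least degree for which the preceding conclusion holds in $U_0$. Some ball carries an equation $P[h]=0$ of degree $d$ while none of its sub-balls carries an equation of lower degree. This $P$ is irreducible.

Let $I_j(p)$ be the space of polynomials $Q$ of degree at most $d$ with $Q[h]\equiv_j0$ at $p$. By density and upper semicontinuity, $I_{D^2+1}\ne0$ throughout $U_0$. If $P\in I_{D^2}(p)$, Lemma 2.7 gives $I_{D^2}(p)=\mathbb RP$. Near $p$, the spaces $I_{D^2}$ and $I_{D^2+1}$ are then equal and one-dimensional. Lemma 2.6(a) gives $P[h]=0$ near $p$. The set of such points is open and closed, so $P[h]=0$ on $U_0$.

*3. The component is closed.* Let $p\in C$ lie in the closure of $U_0$, and let $v\in N(p)$. On $U_0$,
$$
(\partial_vP)[h]+(\partial_sP)[h]\,\partial_vh=0. \tag{3.4}
$$
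Hence $(\partial_vP)[h]\equiv_{D^2}0$ at $p$, and Lemma 2.7 forces $\partial_vP=0$. By the same lemma, $(\partial_sP)[h]$ vanishes on no open subset of $U_0$. Equation (3.4) now gives $\partial_vh=0$ on $U_0$. Thus $\dim N(p)$ is minimal and $p\in U_0$. Since $C$ is connected, $U_0=C$. ∎

## 4. The quadratic-over-linear normal form

The function $h$, the polynomial $P$, and all branches now descend to $E=W/N$, and the branches become invertible. Fix an open set $O$ on which Lemmas 3.1 and 3.2 hold.

We calculate in the field $\mathbb K=\mathbb R(E)[s]/(P)$, identifying $s$ with $h$. By (3.4), it contains all derivatives of $h$. By Lemma 2.7, an identity in $\mathbb K$ can be checked on any open set, and it then holds on a dense open subset of the whole domain.

If $A\in GL(E)$, $c\ne0$, and $P(Ap,cs)$ is proportional to $P$, then $(p,h)\mapsto(Ap,ch)$ defines an automorphism $A^*$ of $\mathbb K$ with $\partial_vA^*=A^*\partial_{Av}$. Lemma 2.7 shows that this applies to branches of $\Psi$ with $c=1/\beta$, and to reflections of folds with $c=1$. Call any reflection to which it applies with $c=1$ a *symmetry*.

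### 4.1 Multipliers of reflections

For a symmetry $R=I-w\otimes\nu$, put $\lambda=\partial_wh/\nu\in\mathbb K\setminus\{0\}$. Let $E_\lambda$ be the space of $v\in E$ for which
$$
\partial_vh=\lambda\,Bv
$$
for some linear form $Bv$ vanishing at $e$. The map $B$ is linear and injective, and $Bw=\nu$.

Call $\lambda$ a *multiplier* if $\dim E_\lambda\ge2$, and say that proportional multipliers belong to the same *class*. By (3.3), every fold has a multiplier. For $u,v\in E_\lambda$ and $X\in\mathfrak g$, define
$$
b(u,v)=(Bu)(v),\qquad Y_u=u\otimes\nu-w\otimes Bu\in\mathfrak g,\qquad \chi_\lambda(X)=\nu(Xw).
$$
Primes denote the same objects for a second multiplier.

**Lemma 4.1 (Algebra of multipliers).**

*(a) We have $X\lambda=-\chi_\lambda(X)\lambda$, and $\chi_\lambda(X)$ is a sum of two complex eigenvalues of $X$.*

*(b) The form $b$ is symmetric, and $\chi_\lambda(Y_u)=0$.*

*(c) Suppose that $\lambda,\lambda'$ lie in different classes, $u\in E_\lambda\setminus\mathbb Rw$, and $\chi_{\lambda'}(Y_u)=0$. Then $\nu'(u)=\nu'(w)=0$.*

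*(d) There are finitely many classes.*

*Proof.* Since $R^*\partial_vh=\partial_{Rv}h$, we have $R^*\lambda=\lambda$. More generally, if $(R')^*\lambda=\lambda$, applying $(R')^*$ to $\partial_vh=\lambda Bv$ and subtracting gives
$$
\nu'(v)\lambda'=(Bv)(w')\lambda,\qquad v\in E_\lambda. \tag{4.1}
$$

(a) The space $\mathfrak g$ is invariant under $X\mapsto RXR$, so it suffices to prove the identity when $X$ commutes or anticommutes with $R$. In the second case both sides vanish, by (3.3). In the first, $Xw=cw$ and $\nu\circ X=c\nu$. Then (3.2) gives $X(\lambda\nu)=-c\lambda\nu$, so $X\lambda=-2c\lambda$, as required.

Another application of (3.2) now yields
$$
Xv\in E_\lambda,\qquad B(Xv)+Bv\circ X=\chi_\lambda(X)Bv
\qquad(v\in E_\lambda). \tag{4.2}
$$
Taking an eigenvector $v$ of $X$ in the complexification of $E_\lambda$ proves the assertion about eigenvalues.

(b) With $R'=R$, equation (4.1) gives $b(w,v)=b(v,w)$. Hence $\chi_\lambda(Y_u)=2b(w,u)-2b(u,w)=0$. For $X=Y_u$, equation (4.2) reduces to $(b(v,u)-b(u,v))\nu=0$.

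(c) Put $v=Y_uw'\in E_\lambda$. Equation (4.2) for $\lambda'$ gives
$$
\lambda\,Bv=\partial_vh=-\lambda'\,(\nu'\circ Y_u).
$$
The form $Bv=\nu(w')Bu-(Bu)(w')\nu$ vanishes at $w'$, and so does $\nu'\circ Y_u$ by hypothesis. Both are therefore invariant under $R'$.

If $v\ne0$, it follows that $(R')^*\lambda=\lambda$. Since the classes differ, (4.1) forces $\nu'|_{E_\lambda}=0$. If $v=0$, then $\nu'(u)\nu-\nu'(w)Bu=0$, and $\nu,Bu$ are independent. The conclusion holds in both cases.

(d) By (a), $\chi_\lambda$ depends only on the class, and it has finitely many possible values on a basis of $\mathfrak g$. If two different classes have the same $\chi$, then (b) and (c) give $\nu'(w)=0$. Since $\nu(w)=2$, the vectors $w$ chosen from classes with a given $\chi$ are linearly independent. ∎

The next lemma uses $|\beta|<1$ again. It excludes functions such as $\sqrt{xy}$, which have many reflection symmetries but are not outputs.

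**Lemma 4.2 (Linear denominators).** *For every multiplier, the radical of $b$ is $\mathbb Re$. In particular, $\lambda=1/Be$.*

*Proof.* *1. The radical is nonzero.* For each class with nondegenerate $b$, define $\pi_\lambda:E\to E_\lambda$ by $b(v,\pi_\lambda p)=(Bv)(p)$ for $v\in E_\lambda$. Put
$$
\kappa_\lambda(p)=dh(p)(\pi_\lambda p)=\lambda\, b(\pi_\lambda p,\pi_\lambda p).
$$
This is a nonzero element of $\mathbb K$ that depends only on the class. The first expression defines a continuous function on $C$. It is independent of $t$, since $\pi_\lambda e=0$, and so it is bounded on $C\cap\{x_0=1\}$.

Let $A$ be a branch of $\Psi$. The symmetry $ARA^{-1}$ has a multiplier $\lambda'$ with $A^*\lambda'=\lambda/\beta$. Its associated objects satisfy
$$
E_{\lambda'}=AE_\lambda,\qquad B'(Av)=Bv\circ A^{-1},\qquad \pi_{\lambda'}=A\pi_\lambda A^{-1}.
$$
On the cell of $A$, differentiating (2.3) therefore gives $\kappa_\lambda=\beta\,\kappa_{\lambda'}\circ\Psi$.

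Let $M$ be the supremum of all $|\kappa_\lambda|$ on $C\cap\{x_0=1\}$. It is finite by Lemma 4.1(d), and $M\le|\beta|M$. By homogeneity every $\kappa_\lambda$ vanishes, so no nondegenerate class exists.

*2. The radical lies in $\mathbb Re$.* Let $z\ne0$ belong to the radical. Since $b(w,w)=2$, we have $z\notin\mathbb Rw$. The map $Y_z$ has range in $\operatorname{span}(w,z)$, sends $w$ to $2z$, and kills $z$. It is nilpotent, so $\chi_{\lambda'}(Y_z)=0$ for every multiplier $\lambda'$.

For a different class, Lemma 4.1(c) gives $\nu'(z)=0$. For the same class, $\nu'$ is proportional to $Bw'$, and again $\nu'(z)=0$. The constant field $z$ is thus tangent to all folds. By Lemma 3.1(b), $\partial_zh$ is a constant $c$. Then $\partial_{z-ce}h=0$, so $z=ce$. ∎

### 4.2 Proof of Theorem 2.2

*1. Separating the classes.* Index the classes by $i$, with multipliers $1/L_i$ and associated objects $E_i,B_i,b_i$. The form $L_i=B_ie$ vanishes on $E_i$. For $v\in E_i\setminus\mathbb Re$ and $v'\in E_{i'}$, with $i\ne i'$, equality of mixed derivatives gives
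$$
\frac{(B_iv)(v')L_i-L_i(v')B_iv}{L_i^2}
=\frac{(B_{i'}v')(v)L_{i'}-L_{i'}(v)B_{i'}v'}{L_{i'}^2}.
$$
The numerators are linear, and $L_i,L_{i'}$ are not proportional, so both numerators vanish. Since $L_i$ and $B_iv$ are independent, every form in $B_iE_i$ vanishes on $E_{i'}$.

In each $E_i$, choose a $b_i$-orthogonal basis of a complement of $e$. List all these vectors as $v_1,\dots,v_r$. For $v_j$ chosen in $E_i$, set
$$
\xi_j=\frac{B_iv_j}{b_i(v_j,v_j)},\qquad \ell_j=\frac{2L_i}{b_i(v_j,v_j)}.
$$
Then
$$
\xi_j(v_{j'})=\delta_{jj'},\qquad \ell_j(v_{j'})=0,\qquad \partial_{v_j}h=2\xi_j/\ell_j. \tag{4.3}
$$
By continuity, $\ell_j\,\partial_{v_j}^2h=2$ on all of $C$. Hence $\ell_j$ has no zero there.

*2. The remainder is affine.* Put $G=h-\sum_j\xi_j^2/\ell_j$ and $\rho_j=\xi_j/\ell_j$. By (4.3), $\partial_{v_j}G=0$. For $z\in\bigcap_j\ker\xi_j$, consider the vector field
$$
v=z+\sum_j\ell_j(z)\rho_jv_j .
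$$
It annihilates every $\rho_j$. For a fold of class $i$, the quotient $\nu/L_i$ is an affine function of the $\rho_j$. Thus $v$ is tangent to every fold, and $D^2h(v,\cdot)=0$ on $O$.

The covectors $d(\xi_j^2/\ell_j)=2\rho_j\,d\xi_j-\rho_j^2\,d\ell_j$ are also constant along $v$. It follows that $D^2G(z,\cdot)=D^2G(v,\cdot)=0$. The vectors $z$ and $v_j$ span $E$, so $G$ is affine on an open set. This identity holds in $\mathbb K$, and hence on $C$.

*3. Returning to affine coordinates.* We claim that the $v_j$ have lifts to $W$ on which $x_0$ vanishes. If $x_0|_N\ne0$, we can adjust any lifts by elements of $N$.

Otherwise $x_0$ is a form on $E$ vanishing at $e$. By Lemma 4.2, there is $z\in E_i$ with $b_i(\cdot,z)=x_0|_{E_i}$. For folds of class $i$, Lemma 3.1(c) gives $b_i(w,z)=0$, and so $\nu(z)=0$. Step 1 gives $\nu(z)=0$ for all other folds. As in Lemma 4.2, we conclude that $z\in\mathbb Re$. Hence $x_0|_{E_i}=0$, which proves the claim.

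The forms on $W$ that vanish at $e$ and at these lifts have a basis $x_0,y_1,\dots,y_{m-r}$, and they include the $\ell_j$. By (4.3), $(x_0,\xi,y)$ is a coordinate system on $W/\mathbb Re$. Setting $x_0=1$ and $t=0$ gives (2.2). ∎

## 5. Discontinuous generators and algebraic functions

Definition 2.1 also permits threshold operations. Adjacent branches then need not agree on their common facet, and the reflection argument no longer applies. We call an analytic function $\phi$ *algebraic* if $P(x,\phi(x))=0$ for some nonzero real polynomial $P$.

We use three published results.

1. The ring of real analytic germs along a compact cube is Noetherian [10].
2. Globally subanalytic sets form an o-minimal structure, and so admit definable choice. A definable function on $(0,1)$ is given near zero by a convergent Puiseux series with finitely many negative powers [6].
3. If $\phi$ is analytic and algebraic near $0\in\mathbb R^d$, there is a polynomial map $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$, with $F(0,0)=0$ and $\partial_yF(0,0)$ invertible, whose implicit solution has first component $\phi-\phi(0)$. This is the local form of the Artin–Mazur theorem [3, Theorem 8.4.4].

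**Theorem 5.1 (Algebraic outputs).**

*(a) If an output of a generator is real analytic on a neighborhood of $K$, then it is algebraic.*

*(b) Every analytic algebraic function near $0\in\mathbb R^d$ agrees near zero with $f\circ\iota$, where $\iota$ is affine and $f$ is such an output, with $\beta=1/2$.*

*Proof of (a).* *1. A curve of symmetries.* The function $h$ is analytic on an open convex set containing $C$. Put $N=\{v:\partial_vh=0\}$. As in (3.1), each branch of $\Psi$ induces an automorphism of $E=W/N$. We regard $h$ as analytic on an open convex set $\Omega\subset E$. Let $M\subset\Omega$ be the image of the compact $\Psi$-invariant set $\{(1,x,-f(x)):x\in K\}$.

Let $\mathcal P$ be the algebra of endomorphisms preserving $\mathbb Re$, and write $Xe=\tau(X)e$. The space
$$
\mathfrak a=\{X\in\mathcal P:Xh=\tau(X)h\}
$$
is a Lie algebra.

Fix $p\in M$. Composing branches along an orbit gives invertible $G\in\mathcal P$, with $Gp\in M$ and $|\tau(G)|$ arbitrarily large, such that
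$$
h\circ G=\tau(G)h\quad\text{near }p. \tag{5.1}
$$
Here analyticity extends each branch identity across the boundary of its cell.

Choose a compact cube in $\Omega$ that contains $Gp$ for an unbounded set of values $\tau(G)$. Let $\mathcal S$ consist of all invertible $G\in\mathcal P$ that satisfy (5.1) and send $p$ into this cube. With $q=Gp$, condition (5.1) is the system
$$
D^jh(q)\circ G^{\otimes j}=\tau(G)D^jh(p),\qquad j\ge0.
$$
These equations are polynomial in $G$ and analytic in $q$. By result 1 and Hilbert's basis theorem, finitely many suffice, so $\mathcal S$ is globally subanalytic.

Result 2 gives, after a power substitution, a curve $G(s)\in\mathcal S$, defined for small $s>0$ and meromorphic at zero, for which $\tau(G(s))$ has a pole. The points $G(s)p$ converge to some $q_0\in\Omega$. Differentiating (5.1) shows that $G(s)$ normalizes $\mathfrak a$ and that $G^{-1}\dot G\in\mathfrak a$.

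*2. A semialgebraic family of truncations.* Fix a linear projection $\Pi$ of $\mathcal P$ with kernel $\mathfrak a$. For a Laurent polynomial $H(s)$ with coefficients in $\mathcal P$ and nonzero determinant, put
$$
\omega_H=H\,\Pi(H^{-1}\dot H)\,H^{-1}.
$$
Let $\mathcal Z_{n,l}$ consist of the pairs $(H,z)$, with $z\in E$, such that:

- the exponents of $H$ lie in $[-n,n]$, and $\det H$ has order exactly $l$ at zero;
- $\tau(H)$ has a pole at zero, while $Hz$ and $\omega_H$ have none.

This set is semialgebraic. Since the order of $\det H$ is fixed, $H(s)z$ and $\omega_H(s)$ are jointly continuous in $(H,z,s)$ near $s=0$.

We have $\omega_G=0$. Hence a sufficiently long truncation $H_0$ of $G$ satisfies $(H_0,p)\in\mathcal Z_{n,l}$ for some $n,l$, and also $GH_0^{-1}\to I$ and $H_0p\to q_0$ as $s\to0$.

*3. Nearby pairs satisfy $h(z)=0$.* For small $s_1>0$ and $(H,z)\in\mathcal Z_{n,l}$ near $(H_0,p)$, solve the regular linear equation
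$$
\dot c=-c\,\omega_H,\qquad c(s_1)=G(s_1)H(s_1)^{-1}
$$
on $[0,s_1]$, and put $\widetilde G=cH$. Choose $s_1$ small, and then the neighborhood of $(H_0,p)$ small. Then $c$ stays close to $I$, and $\widetilde G(s)z$ stays in a compact neighborhood of $q_0$ in $\Omega$.

By construction, $\widetilde G(s_1)=G(s_1)$ and
$$
\widetilde G^{-1}\dot{\widetilde G}=(I-\Pi)(H^{-1}\dot H)\in\mathfrak a.
$$
Thus $G(s_1)^{-1}\widetilde G(s)$ lies in the connected Lie group with Lie algebra $\mathfrak a$. In particular, $\widetilde G(s)$ normalizes $\mathfrak a$, and $\dot{\widetilde G}\widetilde G^{-1}\in\mathfrak a$. It follows that
$$
\frac{h(\widetilde G(s)z)}{\tau(\widetilde G(s))}
$$
is constant on $(0,s_1]$. At $s_1$ it equals $h(z)$, by (5.1). As $s\to0$, its numerator is bounded and its denominator is unbounded. Hence $h(z)=0$.

*4. Countability.* Intersect $\mathcal Z_{n,l}$ with a sufficiently small ball of rational center and radius containing $(H_0,p)$, and project to $z$. We obtain a semialgebraic subset of $\{h=0\}$ containing $p$. As $p$ varies, only countably many sets arise.

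Their preimages in $\{1\}\times K\times\mathbb R$ express the graph of $-f$ as a countable union of semialgebraic sets. Each has empty interior, and so lies in the zero set of a nonzero polynomial. By Baire's theorem, one of these polynomials vanishes on the graph over an open subset of $K$. Analyticity finishes the proof. ∎

*Proof of (b).* The state will be a polynomial system, and the output will be a coordinate of its root. Take $F$ from result 3, and put $q=d+n$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a polynomial. Let $K$ be the polytope of polynomial maps $Q:\mathbb R^q\to\mathbb R^q$ of degree at most $\deg F$ with
$$
|Q(0)|_\infty\le\tfrac12,\qquad \sum_j\|\partial_jQ_i-\delta_{ij}\|_1\le\tfrac14\quad(1\le i\le q).
$$
The map $z\mapsto z-Q(z)$ is a $\frac14$-contraction of $[-1,1]^q$ into $[-\frac34,\frac34]^q$. Thus $Q$ has a unique root $\zeta(Q)$ in the unit cube. By the implicit function theorem, $\zeta$ is analytic on a neighborhood of $K$.

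Choose a digit $a(Q)\in\{0,\pm\frac14,\pm\frac12\}^q$ with $|Q(0)+a|_\infty\le\frac18$, and define
$$
(\Phi Q)(z)=2Q(a+z/2).
$$
The substitution $z\mapsto a+z/2$ does not increase $\|\cdot\|_1$, and $|2Q(a)|_\infty\le2(\frac18+\frac18)=\frac12$. Hence $\Phi$ preserves $K$. It is linear on each digit cell, and uniqueness of the root gives
$$
\zeta=a+\tfrac12\,\zeta\circ\Phi.
$$
By (2.1), every real affine function of $\zeta$ is an output with $\beta=1/2$.

Finally, put $\widehat F(x,y)=(x,F(x,y))$ and $J=D\widehat F(0)$, and define
$$
\iota(x)(z)=\varepsilon^{-1}J^{-1}\bigl(\widehat F(\varepsilon z)-(x,0)\bigr).
$$
This is affine in $x$. For small $\varepsilon>0$, the map $\iota(0)$ is close to the identity and so lies in the interior of $K$. For $x$ near zero, we then have $\phi(x)=\phi(0)+\varepsilon\,\zeta_{d+1}(\iota(x))$. ∎

## 6. Conclusion

For continuous generators with smooth outputs, enlarging the state adds exactly one operation to the scalar theory: a square may be divided by an affine function. Polynomial outputs remain quadratic in every dimension, and each additional pole of a univariate target costs one state coordinate. Discontinuous generators reach every analytic algebraic germ, but no transcendental one.

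Two regularity questions remain open. We do not know whether $k(m)$ can be chosen independently of $m$, or whether $C^\infty$ regularity suffices in Theorem 5.1(a).
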